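# Existence of Minimal Distortion Morphs between Closed Surfaces in the Conformal Gauge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We measure the distortion of a morph between closed surfaces in $\mathbb R^3$ by the time integral of its squared stretching and bending rates. The intermediate surfaces are immersed and conformally parametrized; in positive genus, one more term charges for the change of conformal structure. We prove that any two regularly homotopic smooth closed surfaces are joined by a morph of least distortion through $W^{2,2}$ immersions. The energy involves only the two fundamental forms, and no a priori bound is imposed on the morphs. For spheres, every minimal morph is smooth up to rigid motions. In particular, there is a smooth sphere eversion of least distortion. The proofs rest on a rigidity estimate for conformal immersions whose constants depend only on the $L^2$ norm of the second fundamental form.

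## 1 Introduction

### 1.1 Summary of Results

Bihun, Chicone, and Harris [4] compare hypersurfaces through their first and second fundamental forms. They obtain minimal morphs among those generated by ambient vector fields in a fixed ball of a high-order Sobolev space, and they show that their minimum is lost when the ball is removed. We ask whether stretching and bending alone can select a best morph.

For closed surfaces in $\mathbb R^3$ they can, after three changes to the problem. We charge for the *rates* of stretching and bending, using the bending rate of Sanders and Budiansky. We parametrize the intermediate surfaces conformally, which does not restrict their shapes. Finally, we allow self-intersection or, if preferred, only self-contact.

In this setting minimal morphs exist in every genus, and the least distortion defines a metric on shapes (theorem 1.4). For spheres, when self-intersection is allowed, the minimal morphs are smooth (theorem 1.5). The main tool is an estimate of the change of metric by the amount of bending. It is uniform over all conformal immersions of bounded bending energy, however thin their necks (theorem 1.6).

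### 1.2 Background and Motivation

Bihun and Chicone [3] found minimal morphs for a rate functional that sees only change of volume. Existence theories that see the whole shape have relied on norms strong enough to control the velocity in $C^1$. This is so for ambient flows [4, 11], for Sobolev metrics on curves [5], and for the complete metrics on immersed surfaces of Bauer, Maor, and Wirth [2], which have curvature weights and order at least three.

Stretching and bending rates have order two, the borderline case for surfaces. Heeren, Rumpf, Schröder, Wardetzky, and Wirth [14, 15] used such rates to define a Riemannian metric on shells and computed time-discrete geodesics. To our knowledge, continuous minimizing paths between arbitrary closed surfaces have not been obtained for any energy of this order.

The paper [4] also minimizes distortion over holomorphic diffeomorphisms. Our gauge applies that restriction to a whole morph. Conformal deformations are described by the spin transformations of [17], and Crane, Pinkall, and Schröder [9] measure them by the $L^2$ change of the mean curvature half-density. Our bending term replaces that half-density by the full second fundamental form.

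Theorem 1.6 is a quantitative form of Bonnet's theorem. Earlier results concern neighborhoods of special surfaces [10, 19], assume pointwise bounds and have constants that depend on the surface [7], or are qualitative [1]. We use the theory of $W^{2,2}$ conformal immersions [16, 18, 22] and Topping's observation that the constant in Wente's inequality does not depend on the domain [24].

### 1.3 Mathematical Preliminaries, Definitions, and Results

Let $M$ be a closed, connected, oriented surface. A *model metric* on $M$ is a smooth metric of constant curvature and area $4\pi$. Rigid motions are always orientation preserving.

**Definition 1.1.** A *weak immersion conformal to* a model metric $c$ is a map $f\in W^{2,2}(M,\mathbb R^3)$ whose first fundamental form is $g=e^{2\lambda}c$ with $\lambda\in L^\infty$.

We write $\nu$, $\mathrm{II}$, and $\omega_g$ for the unit normal, second fundamental form, and area form of $f$, and we set
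$$B=e^{-\lambda}\,\mathrm{II}.$$
Norms and integrals refer to $c$ unless marked otherwise. Thus $\|B\|_2^2=\int_M|\mathrm{II}|_g^2\,\omega_g$.

For a family $f_t$, the *stretching rate* is $\dot g$. The *bending rate* of Sanders and Budiansky [6] is
$$\rho=\dot{\mathrm{II}}-\tfrac14\big(\dot g\,g^{-1}\mathrm{II}+\mathrm{II}\,g^{-1}\dot g\big).$$
It vanishes on dilations. If $g_t=e^{2\lambda_t}c_t$, then
$$e^{-2\lambda}\dot g=2\dot\lambda c+\dot c,\qquad e^{-\lambda}\rho=\dot B-\tfrac14\big(\dot c\,c^{-1}B+B\,c^{-1}\dot c\big).\tag{1}$$
For weak immersions we take (1) as the definition of the rates.

**Definition 1.2.** A *morph* is a continuous map $F:M\times[0,1]\to\mathbb R^3$, together with model metrics $c_t$, such that

- (a) $t\mapsto c_t$ belongs to $H^1(0,1;H^k)$ for every $k$, and $\dot c_t$ is trace free and divergence free with respect to $c_t$;
- (b) each $f_t=F(\cdot,t)$ is a weak immersion conformal to $c_t$;
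- (c) $t\mapsto\lambda_t$ and $t\mapsto B_t$ are continuous curves in $L^2$ of class $H^1$.

The morph *joins* $f^0$ to $f^1$ if $f_0=f^0$ and $f_1=f^1\circ\phi$ for a diffeomorphism $\phi$ homotopic to the identity.

Every smooth regular homotopy becomes a morph after reparametrization (lemma 3.1). On the sphere, (a) says that $c_t$ is constant.

**Definition 1.3.** Fix weights $a_1,a_2,a_3>0$. The *distortion* of a morph is
$$\mathcal D(F)=\int_0^1\Big(\frac{a_1}{\operatorname{Area}(g)}\int_M|\dot g|_g^2\,\omega_g+a_2\int_M|\rho|_g^2\,\omega_g+a_3\|\dot c\|_\infty^2\Big)\,dt .$$

Here $\|\dot c\|_\infty$ is the maximum of the trace-free part of the stretching rate. It vanishes for spheres. Time-dependent rigid motions do not change $\mathcal D$.

**Theorem 1.4.** *Let $f^0,f^1:M\to\mathbb R^3$ be regularly homotopic smooth immersions.*

*(i) $\mathcal D$ attains a finite minimum among the morphs joining $f^0$ to $f^1$.*

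*(ii) The square root $d(f^0,f^1)$ of this minimum is a metric on the regular homotopy class, taken modulo rigid motions and diffeomorphisms homotopic to the identity.*

*(iii) If $f^0$ and $f^1$ are isotopic embeddings, then $\mathcal D$ also attains a finite minimum among the morphs joining them for which every $f_t$ is a uniform limit of embeddings.*

We call the minimizers in (i) *minimal morphs*.

**Theorem 1.5.** *Any two smooth immersions of $\mathbb S^2$ into $\mathbb R^3$ are joined by a minimal morph. After composition with time-dependent rigid motions, every such morph is a $C^\infty$ regular homotopy.*

Taking for $f^0$ the inclusion and $f^1=-f^0$ gives a smooth eversion of least distortion.

Let $f,f'$ be weak immersions conformal to the same metric. Put $\sigma=\lambda'-\lambda$, and define $P:M\to SO(3)$ by $df'=e^\sigma P\,df$.

**Theorem 1.6.** *There is an absolute constant $C$ with the following property. If $W\ge1$, $\|B\|_2\le W$, $\|B'\|_2\le W$, and $\delta=\|B'-B\|_2\le 1/(CW)$, then*
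$$\|dP\|_2+\|d\sigma\|_2\le CW^2\delta,\qquad \operatorname{osc}\sigma\le CW^3\delta .$$

Some bound on $\delta$ is necessary, as Möbius reparametrizations of the round sphere show.

## 2 A Rigidity Estimate for Conformal Immersions

This section proves theorem 1.6 and a variant for two conformal structures. For vector-valued one-forms, $\alpha\times\alpha'$ and $\langle\alpha\wedge\alpha'\rangle$ combine the wedge product with the cross and inner products. We use $c$ to identify two-tensors with endomorphisms.

For a weak immersion, $E=e^{-\lambda}df$ is an isometry from $TM$ onto $\nu^\perp$, and $\lambda,E,\nu\in W^{1,2}\cap L^\infty$. Let $\epsilon_1,\epsilon_2$ be a local positive orthonormal frame with connection form $\varpi=c(\nabla\epsilon_1,\epsilon_2)$, and put $e_i=E\epsilon_i$. The product rule gives the structure equations
$$d\nu=-EB,\qquad \langle de_1,e_2\rangle=\varpi+{*d\lambda},\qquad d\langle de_1,e_2\rangle=-\det B\;\omega_c.\tag{2}$$
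For a function $s$ and a symmetric tensor $\beta$, define
$$\Theta_f(s,\beta)=E\beta\times\nu+\nu\,{*ds},\qquad\text{so that}\qquad|\Theta_f(s,\beta)|^2=|\beta|^2+|ds|^2.$$
Write $P^{-1}dP=\theta\times{}$ with an $\mathbb R^3$-valued one-form $\theta$, and let $r_1,r_2,r_3$ be the rows of $P$. Since $dr_k=-\theta\times r_k$,
$$\theta=-\tfrac12\sum_k r_k\times dr_k,\qquad d\theta=-\tfrac12\sum_k dr_k\times dr_k=-\tfrac12\,\theta\times\theta.\tag{3}$$

**Lemma 2.1.** *If $f,f'$ are conformal to the same metric, then $\theta=\Theta_f(\sigma,B'-B)$ and $-\Delta\sigma=\det B'-\det B$.*

*Proof.* Differentiating $\nu'=P\nu$ gives $\nu\times\theta=E(B'-B)$. Differentiating $e_1'=Pe_1$ gives
$$\langle\theta,\nu\rangle=\langle de_1',e_2'\rangle-\langle de_1,e_2\rangle.\tag{4}$$
Both claims now follow from (2). ∎

**Proof of theorem 1.6.** Put $X=\|\theta\|_2$. By lemma 2.1 and (3),
$$d{*d\sigma}=d\langle\theta,\nu\rangle=-\tfrac12\sum_k\langle d(\nu\times r_k)\wedge dr_k\rangle .\tag{5}$$
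We have $|dr_k|\le|\theta|$ and $|d\nu|=|B|$. Lemma A.1 therefore gives, with an absolute constant $C_0$,
$$\operatorname{osc}\sigma\le C_0X(X+W).\tag{6}$$
On the other hand, $\det B'-\det B$ has integral zero and $L^1$ norm at most $W\delta$. Testing the second equation of lemma 2.1 with $\sigma$ gives $\|d\sigma\|_2^2\le W\delta\operatorname{osc}\sigma$. Hence
$$X^2=\delta^2+\|d\sigma\|_2^2\le\delta^2+C_0W\delta X^2+C_0W^2\delta X .$$
If $C_0W\delta\le\frac12$, the middle term is absorbed and $X\le CW^2\delta$. In particular $X\le CW$, and (6) finishes the proof. ∎

Now let $f'$ be conformal to a different model metric $c'=c(A\cdot,A\cdot)$, with $A$ symmetric and positive. Define $P$ by $df'=e^\sigma P\,df\,A$. Below, $L^{2,1}$ is the Lorentz space.

**Lemma 2.2.** *Let $c,c'$ lie in a set $\mathcal K$ of model metrics that is compact in $C^\infty$, and let $\|B\|_2,\|B'\|_2\le W$. Put*
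$$\delta=\|B'-B\|_2+\|c'-c\|_{C^1},\qquad y=1+\|d\lambda\|_{L^{2,1}}.$$
*There are $\delta_0>0$ and $C$, depending only on $\mathcal K$ and $W$, such that if $y<\infty$ and $\delta y\le\delta_0$, then*
$$\|dP\|_2+\|d\sigma\|_{L^{2,1}}\le C\delta y.$$

*Proof.* Use the frame $A^{-1}\epsilon_i$ for $c'$. As before, $\|\nu\times\theta\|_2\le C\delta$. By (2) and (4),
$$\langle\theta,\nu\rangle={*'d\sigma}+\tau,\qquad \tau=(*'-*)d\lambda+\varpi'-\varpi,$$
where $\|\tau\|_{L^{2,1}}\le C\delta y$. The same equations give $\|d\langle\theta,\nu\rangle\|_1\le C\delta$.

Split $\sigma=\sigma_1+\sigma_2$ with $d{*'d\sigma_1}=d\langle\theta,\nu\rangle$ and $d{*'d\sigma_2}=-d\tau$. The Calderón–Zygmund inequality and interpolation give $\|d\sigma_2\|_{L^{2,1}}\le C\delta y$. The second equality in (5) still holds, so lemmas A.1 and A.2(i) give
$$\operatorname{osc}\sigma_1+\|d\sigma_1\|_{L^{2,1}}\le CX(X+1),\qquad X=\|\theta\|_2 .$$
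Testing with $\sigma_1$ gives $\|d\sigma_1\|_2^2\le C\delta X(X+1)$. Thus $X^2\le C\delta^2y^2+C\delta X(X+1)$. For small $\delta_0$ this implies $X\le C\delta y\le 1$, and the lemma follows. ∎

## 3 Existence of Minimal Morphs

We first check that there are competitors.

**Lemma 3.1.** *If $f_t$ is a smooth regular homotopy, there is a smooth isotopy $\phi_t$ of $M$, starting at the identity, such that $f_t\circ\phi_t$ is a morph.*

*Proof.* Uniformization depends smoothly on parameters [12], so there is a smooth family of model metrics $c_t$ conformal to $g_t$. Decompose $\dot c_t=\mathcal L_{V_t}c_t+q_t$ with $q_t$ trace free and divergence free [25]. The field $V_t$ is smooth in $t$ if we take it orthogonal to the Killing fields. Let $\phi_t$ be the flow of $-V_t$. Then $\partial_t(\phi_t^*c_t)=\phi_t^*q_t$. ∎

**Lemma 3.2.** *Let $(c_t,f_t)$ satisfy conditions (a)–(c), with $f_0$ smooth and $\mathcal D\le D$.*

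*(i) The metrics $c_t$ lie in a compact set $\mathcal K$. The quantities $\|B_t\|_2$, $\|\lambda_t\|_\infty$, $\|d\lambda_t\|_2$, and the $H^1$ norms in (a) and (c) are bounded. The set $\mathcal K$ and the bounds depend only on $f_0$, $c_0$, $D$, and the weights.*

*(ii) There are rigid motions $R_t$, with $R_0=R_1=\mathrm{id}$, such that $R_tf_t$ is a morph.*

*Proof.* (i) The tensor $\dot c_t$ is the real part of a holomorphic quadratic differential. Cauchy's estimates on the universal cover give $\|\nabla^k\dot c_t\|_\infty\le C_k\|\dot c_t\|_\infty$ with respect to $c_t$. Since $\int\|\dot c\|_\infty^2dt\le D/a_3$, the metrics $c_t$ are uniformly equivalent to $c_0$. Gronwall's inequality and induction on $k$ then bound them in every $C^k$ and every $H^1(0,1;H^k)$.

By (1), $\|\dot B\|_2\le\|e^{-\lambda}\rho\|_2+\|\dot c\|_\infty\|B\|_2$. This bounds $B$ in $H^1(0,1;L^2)$. In particular, the curve $(B_t,c_t)$ has length at most some $\Lambda$ in $L^2\times C^1$.

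Put $y_t=1+\|d\lambda_t\|_{L^{2,1}}$, computed with $c_0$. Partition $[0,t]$ so finely that each increment $\delta_i$ of this curve is at most $\delta_0/(y_0e^{C\Lambda})$. By induction, lemma 2.2 applies at each step and multiplies $y$ by at most $1+C\delta_i$. Hence $y_t\le y_0e^{C\Lambda}$. This bounds $\|d\lambda_t\|_2$ and, by lemma A.2(i), $\operatorname{osc}\lambda_t$.

Together with (c), this shows that $\lambda$ is a bounded function, so the area is absolutely continuous in $t$. The first term of $\mathcal D$ bounds $\frac d{dt}\log\operatorname{Area}$ in $L^2(0,1)$. We obtain a uniform bound for $\|\lambda_t\|_\infty$, and then for $\int\|\dot\lambda\|_2^2dt$.

(ii) Compare $f_t$ with $f_{t'}$ as $t'\to t$. By lemma 2.2 and (c), $\|\sigma\|_\infty\to0$ and $\|dP\|_2\to0$. By the Poincaré inequality there are rotations $R$ with $\|df_{t'}-R\,df_t\|_4\to0$. Translate all the maps to have mean zero. Since $W^{1,4}\subset C^0$, they form a continuous path in $C^0/SO(3)$.

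The group acts freely on maps whose image is not in a line. A free action of a compact Lie group defines a principal bundle, so the path lifts. A further continuous path of rigid motions corrects the endpoints. ∎

**Proof of theorem 1.4.** By lemma 3.1 the infimum is finite. Let $F^j$ be a minimizing sequence. We may use the same $c_0$ for all $j$: it is unique in positive genus, and on the sphere $\mathcal D$ does not depend on its choice.

By lemma 3.2, after passing to a subsequence, $c^j$, $\lambda^j$, and $B^j$ converge weakly in the $H^1$ spaces of definition 1.2 to limits $c$, $\lambda$, and $B$. By the Arzelà–Ascoli theorem, uniformly in $t$,
$$c^j_t\to c_t\ \text{ in } C^k,\qquad \lambda^j_t\to\lambda_t\ \text{ in } L^2,\qquad B^j_t\to B_t\ \text{ in } H^{-1}.\tag{7}$$
Conditions (a) and (c) pass to the limit.

Fix $t$. Since $|\nabla df|\le Ce^\lambda(|d\lambda|+|B|)$, suitable translates of $f^j_t$ are bounded in $W^{2,2}$. A subsequence converges uniformly and weakly in $W^{2,2}$ to a map $f_t$. The differentials and normals converge boundedly almost everywhere. So $f_t$ is a weak immersion with metric $e^{2\lambda_t}c_t$. The forms $\mathrm{II}^j=\langle\nabla df^j,\nu^j\rangle$ converge weakly, so $f_t$ has second fundamental form $e^{\lambda_t}B_t$.

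At $t=1$ we have $f^j_1=f^1\circ\phi_j$. The maps $\phi_j$ are uniformly bi-Lipschitz, and holomorphic for complex structures that converge smoothly. A subsequence converges smoothly to a diffeomorphism $\phi$ homotopic to the identity. By lemma 3.2(ii), the limit is a morph $F$ joining $f^0$ to $f^1$.

By (7), the products $\dot c^j(c^j)^{-1}B^j$ converge in the sense of distributions. Both right-hand sides in (1) therefore converge weakly in $L^2$. Each term of $\mathcal D$ is convex in the corresponding rate, and its coefficients converge boundedly in measure (uniformly, for the third term). Hence $\mathcal D(F)\le\liminf\mathcal D(F^j)$, which proves (i).

The constraint in (iii) is preserved by uniform limits and rigid motions, so the same argument proves (iii).

Reversal and concatenation of morphs show that $d$ is symmetric and satisfies the triangle inequality. If $d(f^0,f^1)=0$, then $c$, $\lambda$, and $B$ are constant along a minimal morph. By Bonnet's theorem, $f^1\circ\phi$ is congruent to $f^0$. This proves (ii). ∎

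**Remark 3.3.** Let $f^1=Rf^0$ with $R>0$. By the Cauchy–Schwarz inequality, the first term of $\mathcal D$ is at least $8a_1\log^2R$. The value $\mathcal D=8a_1\log^2R$ forces $\dot\lambda=\log R$, $\dot c=0$, and $\dot B=0$. So the radial morph $R^tf^0$ is the unique minimal morph, up to rigid motions.

## 4 Minimal Morphs of Two-Dimensional Spheres

From now on $M=\mathbb S^2$ and $c$ is a fixed round metric. We realize minimal morphs as shortest curves in a subset of a Hilbert space, derive their Euler–Lagrange equation, and prove theorem 1.5.

### 4.1 The Space of Conformal Spheres

Write $e^\lambda=e^\ell u$ with $\ell\in\mathbb R$ and $\|u\|_2=1$. Let $\mathcal H$ be the Hilbert space of triples $(B,u,\ell)$ with squared norm $a_2\|B\|_2^2+8a_1(\|u\|_2^2+\ell^2)$. Let $\mathbf x(f)$ be the triple of a weak immersion $f$, and let $\mathcal X\subset\mathcal H$ be the set of these triples.

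In this subsection, constants are uniform for $\mathbf x=\mathbf x(f)$ and $\mathbf x'=\mathbf x(f')$ in a small neighborhood of a given point of $\mathcal X$. Theorem 1.6 and the identity $e^{2(\ell'-\ell)}=\int e^{2\sigma}u^2$ give
$$\|\theta\|_2+\|\sigma\|_\infty\le C|\mathbf x'-\mathbf x|.\tag{8}$$
By (8) and lemma 3.2, morphs starting at a smooth $f^0$ correspond, up to rigid motions, to $H^1$ curves $\gamma_t=\mathbf x(f_t)$ in $\mathcal X$ starting at $\mathbf x(f^0)$. Since $\int\dot\lambda^2u^2=\|\dot u\|_2^2+\dot\ell^2$,
$$\mathcal D(F)=\int_0^1|\dot\gamma|^2\,dt.$$

Put $J_f(s,\beta)=(\beta,(s-\bar s)u,\bar s)$, where $\bar s=\int su^2$. Taylor's formula gives
$$|\mathbf x'-\mathbf x-J_f(\sigma,B'-B)|\le C\|\sigma\|_\infty\|\sigma\|_2.\tag{9}$$
The tangent space of $\mathcal X$ will turn out to be
$$T_f=\{J_f(s,\beta):\ s\in W^{1,2},\ \beta\in L^2,\ d\Theta_f(s,\beta)=0\}.$$
For a real function $s$ and an $\mathbb R^3$-valued function $\xi$, define
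$$L_f(s,\xi)=d(s\,df+\xi\times df)=ds\wedge df+d\xi\times df .$$
This is the imaginary part of the Dirac operator of [17], up to conventions. For any $\mathbb R^3$-valued one-form $\vartheta$, expansion in the frame $e_1,e_2,\nu$ shows that
$$ds\wedge df+\vartheta\times df=0\iff\vartheta=\Theta_f(s,\beta)\ \text{ for some symmetric }\beta.\tag{10}$$

**Lemma 4.1.** *Let $1<p<\infty$.*

*(i) $L_f$ maps $W^{1,p}$ onto the space of $\mathbb R^3$-valued $L^p$ two-forms with integral zero. Preimages can be chosen with a bound that is locally uniform in $\mathbf x(f)$.*

*(ii) The kernel of $L_f$ in $W^{1,4}$ is dense in its kernel in $W^{1,2}$.*

*(iii) If $w\in L^p(M,\mathbb R^3)$ and the forms $\langle df,w\rangle$ and $df\times w$ are closed, then $w$ is constant.*

The proof is in appendix B. The next lemma says that $\mathcal X$ locally has positive reach in the sense of Federer [13].

**Lemma 4.2.** *Near each point of $\mathcal X$ the following statements hold.*

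*(i) $\operatorname{dist}(J_f(s,\beta),T_f)\le C\|d\Theta_f(s,\beta)\|_{W^{-1,2}}$ for all $s\in W^{1,2}$ and $\beta\in L^2$.*

*(ii) $\operatorname{dist}(\mathbf x'-\mathbf x,T_f)\le C|\mathbf x'-\mathbf x|^2$.*

*(iii) $\operatorname{dist}(\mathbf x+\varepsilon\mathbf v,\mathcal X)=|\varepsilon|\operatorname{dist}(\mathbf v,T_f)+o(\varepsilon)$ for every $\mathbf v\in\mathcal H$.*

*(iv) Each nearby $\mathbf y\in\mathcal H$ has a unique nearest point $\pi\mathbf y\in\mathcal X$, and*
$$|\pi\mathbf y-\pi\mathbf y'|\le\big(1+C\operatorname{dist}(\mathbf y,\mathcal X)+C\operatorname{dist}(\mathbf y',\mathcal X)\big)|\mathbf y-\mathbf y'|.$$

*Proof.* (i) By the Hodge decomposition, $\Theta_f(s,\beta)=d\xi+\eta$ with $\|\eta\|_2\le C\|d\Theta_f(s,\beta)\|_{W^{-1,2}}$. By (10), $L_f(s,\xi)=-\eta\times df$. Lemma 4.1(i) gives $(s_1,\xi_1)$ with the same image and $W^{1,2}$ norm at most $C\|\eta\|_2$. By (10) again, $d(\xi-\xi_1)=\Theta_f(s-s_1,\tilde\beta)$ for some $\tilde\beta$. Then $\|\tilde\beta-\beta\|_2\le C\|\eta\|_2$ and $J_f(s-s_1,\tilde\beta)\in T_f$.

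(ii) By (3) and lemma A.2(ii), $\|d\theta\|_{W^{-1,2}}\le C\|\theta\|_2^2$. Combine this with (i), lemma 2.1, (8), and (9).

(iii) The map $(s,\xi)\mapsto d(e^s\exp(\xi\times)\,df)$ is smooth from $W^{1,4}$ to the $L^4$ two-forms with integral zero. Its derivative at the origin is $L_f$, which is onto. By Lyusternik's theorem, each $(s,\xi)\in W^{1,4}$ in the kernel of $L_f$ is tangent to a curve of zeros of this map.

The resulting closed forms are the differentials of weak immersions $f^\varepsilon$. By lemma 2.1, $\mathbf x(f^\varepsilon)=\mathbf x+\varepsilon J_f(s,\beta)+o(\varepsilon)$, where $d\xi=\Theta_f(s,\beta)$. Such vectors $J_f(s,\beta)$ are dense in $T_f$ by lemma 4.1(ii). This gives the upper bound in (iii), and (ii) gives the lower bound.

(iv) By (8), $\lambda$ is bounded in $L^\infty\cap W^{1,2}$ on the intersection of $\mathcal X$ with a small closed ball. The fixed-time argument in the proof of theorem 1.4 shows that this intersection is weakly compact. So nearest points $\mathbf x,\mathbf x'$ to $\mathbf y,\mathbf y'$ exist. By (iii), $\mathbf y-\mathbf x\perp T_f$ and $\mathbf y'-\mathbf x'\perp T_{f'}$. Now
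$$|\mathbf x-\mathbf x'|^2=\langle\mathbf y-\mathbf y',\mathbf x-\mathbf x'\rangle+\langle\mathbf y-\mathbf x,\mathbf x'-\mathbf x\rangle+\langle\mathbf y'-\mathbf x',\mathbf x-\mathbf x'\rangle .$$
By (ii), the last two terms total at most $C(|\mathbf y-\mathbf x|+|\mathbf y'-\mathbf x'|)|\mathbf x-\mathbf x'|^2$. Absorbing them proves the inequality, and the case $\mathbf y=\mathbf y'$ proves uniqueness. ∎

### 4.2 The Euler–Lagrange Equation

Let $\gamma$ be the curve of a minimal morph between smooth immersions. It has constant speed, and its image is compact, so the preceding constants are uniform along it. By (8), $\dot\lambda_t$ is bounded in $L^\infty\cap W^{1,2}$.

**Lemma 4.3.** *We have $\ddot\gamma\in L^\infty(0,1;\mathcal H)$. There is $w\in L^\infty(0,1;W^{1,2}(M,\mathbb R^3))$ such that, for almost every $t$,*
$$\langle\ddot\gamma_t,J_{f_t}(s,\beta)\rangle=\int_M\langle dw_t\wedge\Theta_{f_t}(s,\beta)\rangle\qquad\text{for all }s\in W^{1,2},\ \beta\in L^2.\tag{11}$$

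*Proof.* Let $\mathbf v\in C_c^\infty((0,1),\mathcal H)$. The curve $\pi(\gamma+\varepsilon\mathbf v)$ is a competitor. By lemma 4.2(iv), its speed is at most
$$\big(1+C\operatorname{dist}(\gamma+\varepsilon\mathbf v,\mathcal X)\big)\,|\dot\gamma+\varepsilon\dot{\mathbf v}|.$$
Minimality, lemma 4.2(iii), and dominated convergence give
$$\Big|\int_0^1\langle\dot\gamma,\dot{\mathbf v}\rangle\,dt\Big|\le C\int_0^1\operatorname{dist}(\mathbf v_t,T_{f_t})\,dt.$$
Thus $\ddot\gamma$ is bounded. Take $\mathbf v_t=\chi(t)\mathbf v_0$, with $\mathbf v_0$ in a countable dense set. For almost every $t$ we get $|\langle\ddot\gamma_t,\mathbf v_0\rangle|\le C\operatorname{dist}(\mathbf v_0,T_{f_t})$ for all $\mathbf v_0\in\mathcal H$.

By lemma 4.2(i), the left side of (11) is therefore a bounded linear functional of $d\Theta_{f_t}(s,\beta)\in W^{-1,2}$. Duality gives $w_t$ with $\|w_t\|_{W^{1,2}}\le C$. The choice of least norm is measurable in $t$. ∎

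### 4.3 Smoothness

Equation (11) is critical, so a direct bootstrap gains nothing. We gain the first derivative by comparing the morph with its rotated reparametrizations.

**Lemma 4.4.** *We have $\sup_t\|B_t\|_{W^{1,2}}<\infty$ and $\int_0^1t(1-t)\|\dot B_t\|_{W^{1,2}}^2\,dt<\infty$.*

*Proof.* Let $Q$ be a rotation of $(M,c)$ through a small angle $\varepsilon$. It acts on $\mathcal H$ by a linear isometry, which takes $\gamma_t$ to $\gamma^Q_t=\mathbf x(f_t\circ Q)$. Put
$$\mathbf y=\gamma^Q-\gamma,\qquad Y=\sup_t|\mathbf y_t|.$$
Compactness of the curve gives $Y\to0$ as $\varepsilon\to0$. Smoothness of the endpoints gives $|\mathbf y_0|+|\mathbf y_1|\le C\varepsilon$.

Apply section 2 to $f=f_t$ and $f'=f_t\circ Q$. By (8), $\|\theta\|_2+\|\sigma\|_\infty\le CY$. Since $\lambda_t$ and $df_t$ are bounded in $W^{1,2}\cap L^\infty$, we also have $\|\sigma\|_2+\|P-I\|_2\le C\varepsilon$. By (9), (11), and (3),
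$$|\langle\ddot\gamma_t,\mathbf y_t\rangle|\le\tfrac12\sum_k\Big|\int_M\langle w_t,dr_k\times dr_k\rangle\Big|+C\varepsilon Y .$$

Given $\kappa>0$, split $w=w^0+w^1$, where $w^0$ is the projection onto finitely many spherical harmonics and $\int_0^1\|dw^1_t\|_2\,dt\le\kappa$. By lemma A.2(ii), $w^1$ contributes at most $C\|dw_t^1\|_2Y^2$. After integration by parts, $w^0$ contributes at most
$$C\|dw^0_t\|_\infty\|P-I\|_2\|\theta\|_2\le C_\kappa\varepsilon Y.$$
The same estimates apply to $\langle\ddot\gamma^Q,\mathbf y\rangle=-\langle\ddot\gamma,\gamma^{Q^{-1}}-\gamma\rangle$. Fixing $\kappa$ small, we obtain
$$\int_0^1|\langle\ddot{\mathbf y},\mathbf y\rangle|\,dt\le\tfrac14Y^2+C\varepsilon Y.$$

Let $G(t,\tau)=\min(t,\tau)(1-\max(t,\tau))$. Since $\frac{d^2}{dt^2}|\mathbf y|^2=2|\dot{\mathbf y}|^2+2\langle\ddot{\mathbf y},\mathbf y\rangle$,
$$|\mathbf y_t|^2+2\int_0^1G(t,\tau)|\dot{\mathbf y}_\tau|^2d\tau\le C\varepsilon^2+\tfrac12Y^2+C\varepsilon Y.$$
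Taking the supremum over $t$ gives $Y\le C\varepsilon$. Taking $t=\frac12$ then gives $\int\tau(1-\tau)|\dot{\mathbf y}_\tau|^2d\tau\le C\varepsilon^2$. These are bounds on difference quotients along the rotation fields, which span every tangent plane. ∎

**Proof of theorem 1.5.** Any two immersions of $\mathbb S^2$ are regularly homotopic [23], so theorem 1.4 gives existence. Consider any minimal morph, and put $\Gamma=(d\lambda,B)$.

*Step 1: an elliptic system.* By lemma 4.4, $B_t$ is bounded in every $L^p$ with $p<\infty$. By (2), $-\Delta\lambda=\det B-1$. So $\Gamma_t$ is bounded in these spaces too, and $E,\nu$ are uniformly Hölder continuous.

By lemma 4.3, $\ddot B$ and $\ddot\lambda=\ddot\ell+\ddot u/u-(\dot u/u)^2$ are bounded in $L^2$. Differentiating the equation for $\lambda$ in time shows that $\Delta\dot\lambda$ is bounded in $L^{3/2}$, and that $\|\Delta\ddot\lambda\|_{3/2}\le C(1+\|\dot B\|_3^2)$. The Gagliardo–Nirenberg inequality gives $\|\dot B\|_3^2\le C\|\dot B\|_{W^{1,2}}^{2/3}$. By lemma 4.4 and Hölder's inequality, it follows that
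$$\int_0^1\|\dot\Gamma\|_3^2\,dt<\infty,\qquad\ddot\lambda\in L^1(0,1;W^{1,2}).\tag{12}$$

Apply (3) to $\theta=\Theta_{f_t}(\lambda_\tau-\lambda_t,B_\tau-B_t)$, and expand to second order at $\tau=t$. Also test (11) separately with $\beta$ and with $s$. For almost every $t$ we find
$$\begin{aligned}
d\Theta_f(\ddot\lambda,\ddot B)&=-\Theta_f(\dot\lambda,\dot B)\times\Theta_f(\dot\lambda,\dot B),\\
a_2\ddot B&=\operatorname{cof}\operatorname{sym}\langle dw,E\rangle,\\
-\operatorname{div}\langle dw,\nu\rangle&=m:=8a_1\Big(u\ddot u+\Big(\ddot\ell-\int u\ddot u\Big)u^2\Big),
\end{aligned}\tag{13}$$
where $\operatorname{cof}\beta=(\operatorname{tr}\beta)c-\beta$.

Eliminating $\ddot B$ leaves four second-order equations in divergence form for the four unknowns $(w,\ddot\lambda)$. Their leading coefficients are polynomials in $E$ and $\nu$. Write $w=Ew^\top+\langle w,\nu\rangle\nu$. Up to rotations and nonzero factors, the symbol at a covector $k\neq0$ sends $(w,\ddot\lambda)$ to
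$$\big(|k|^2w^\top+\langle k,w^\top\rangle k,\ \ |k|^2\ddot\lambda,\ \ |k|^2\langle w,\nu\rangle\big).$$
This map is invertible. The $L^p$ and Schauder theories for elliptic systems with Hölder coefficients therefore apply [21, Chapter 6].

*Step 2: regularity in space.* Since $L^{3/2}\subset W^{-1,6}$ and $m$ is bounded in $L^2$,
$$\|(w,\ddot\lambda)\|_{W^{1,6}}\le C\big(1+\|\dot\Gamma\|_3^2\big).\tag{14}$$
By (12), $\ddot\Gamma\in L^1(0,1;L^6)$. The endpoints $\Gamma_0,\Gamma_1$ are smooth, and
$$\Gamma_t=(1-t)\Gamma_0+t\Gamma_1-\int_0^1G(t,\tau)\ddot\Gamma_\tau\,d\tau.\tag{15}$$
Hence $\dot\Gamma_t$ is bounded in $L^6$. By (14), $m$ is bounded, and the right side of the first equation in (13) is bounded in $L^3$. So $(w,\ddot\lambda)$ is bounded in $C^{1,1/3}$. By (15), $\Gamma,\dot\Gamma,\ddot\Gamma$ are bounded in $C^{0,1/3}$.

Suppose they are bounded in $C^{k,1/3}$. Then the coefficients of the system are bounded in $C^{k+1,1/3}$ and its right sides in $C^{k,1/3}$. So $(w,\ddot\lambda)$ is bounded in $C^{k+2,1/3}$, and $\Gamma,\dot\Gamma,\ddot\Gamma$ are bounded in $C^{k+1,1/3}$. By induction, $\lambda$ and $B$ belong to $W^{2,\infty}(0,1;C^k)$ for every $k$.

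*Step 3: regularity in time.* Use rigid motions to fix $f_t$, $E_t$, and $\nu_t$ at one point of $M$. Integrating (2) shows that they are as regular in time as $\lambda$ and $B$.

Regard (13) as a linear system for $(w,\ddot\lambda,\ddot B)$, noting that $\ddot\gamma-J_f(\ddot\lambda,\ddot B)$ depends only on $\lambda$ and $\dot\lambda$. Let $(\tilde w,s,\beta)$ solve the homogeneous system. Then $d\Theta_f(s,\beta)=0$, and testing the homogeneous form of (11) with $(s,\beta)$ gives $J_f(s,\beta)=0$. So $s=0$ and $\beta=0$.

The second equation now gives $d\tilde w=\zeta\times df$ for some field $\zeta$, and the third says that $\langle df,\zeta\rangle$ is closed. By lemma 4.1(iii), $\zeta$ is constant. The kernel thus consists of the infinitesimal rigid motions, and has dimension six for all $t$.

It follows that the solution orthogonal to the kernel is as regular in time as the data $f,E,\nu,\lambda,\dot\lambda,\dot B$. Each use of this fact gains one time derivative, so $F$ is smooth. A smooth path of rigid motions restores the endpoints. ∎

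**Remark 4.5.** Along a minimal morph of spheres, $2\|B_t\|_2\le\|B_0\|_2+\|B_1\|_2+a_2^{-1/2}d(f^0,f^1)$. By the Li–Yau inequality [20], an immersed sphere with $\|B\|_2^2<24\pi$ is embedded. So the minimal morph is an isotopy whenever the right side is less than $2\sqrt{24\pi}$.

## 5 Discussion

In [4], compactness comes from the ambient Sobolev bound. Here it comes from the Gauss equation: in the conformal gauge, a bounded amount of bending changes the metric, up to scale, only by a bounded factor. Consequently no neck can close and no branch point can form along a sequence of morphs of bounded distortion.

The method uses dimension two, the conformal gauge, and the Sanders–Budiansky rate. We make no claim when any of these is changed. We have not proved smoothness in positive genus or under the constraint of theorem 1.4(iii). In those cases we also do not know whether the minimum equals the infimum over smooth morphs. It would be interesting to identify the minimal eversions and their symmetries.

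## Appendix A. Compensation Estimates

The first lemma is Wente's inequality with a constant independent of the surface. The level set argument is Topping's [24].

**Lemma A.1.** *On any closed Riemann surface, if $a,b\in W^{1,2}$ and $d{*dv}=da\wedge db$, then $\operatorname{osc}v\le\|da\|_2\|db\|_2$.*

*Proof.* By density we may take $a,b$ smooth. Given points $p\ne q$, solve $-\Delta h=\delta_p-\delta_q$. Since $\int da\wedge db=0$,
$$v(q)-v(p)=\int h\,da\wedge db=\int_{\mathbb R}\Big(\int_{\partial\{h>s\}}a\,db\Big)ds.$$
A regular level set consists of finitely many loops and satisfies $\int_{h=s}|dh|=1$. On each loop, $|\oint a\,db|\le\oint|da|\oint|db|$. By the Cauchy–Schwarz inequality, the inner integral is at most
$$\Big(\int_{h=s}\frac{|da|^2}{|dh|}\Big)^{1/2}\Big(\int_{h=s}\frac{|db|^2}{|dh|}\Big)^{1/2}.$$
Integrate in $s$ and apply the coarea formula. ∎

We also use the following standard estimates. See [16, Chapter 3] for (i). Part (ii) follows from the Hardy space estimate of [8] and the embedding $W^{1,2}\subset BMO$.

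**Lemma A.2.** *On a closed Riemannian surface the following hold, with constants that are uniform over compact sets of smooth metrics.*

*(i) Every function satisfies $\operatorname{osc}v\le C\|dv\|_{L^{2,1}}$. If $d{*dv}=da\wedge db$, then $\|dv\|_{L^{2,1}}\le C\|da\|_2\|db\|_2$.*

*(ii) If $1<q<\infty$ and $1/q+1/q'=1$, then*
$$\Big|\int a\,db\wedge d\varphi\Big|\le C_q\|da\|_2\|db\|_q\|d\varphi\|_{q'}.$$
*For unbounded $a$, the integral is defined by density.*

## Appendix B. Proof of Lemma 4.1

Identify $\mathbb R^3$ with the imaginary quaternions. Conformality reads ${*df}+\nu\,df=0$. For $\mathbb R^3$-valued $w$ we have $df\,w=-\langle df,w\rangle+df\times w$ and
$$\int\langle w,L_f(s,\xi)\rangle=\int ds\wedge\langle df,w\rangle+\int\langle d\xi\wedge(df\times w)\rangle .$$
So the adjoint $L_f^*w$ equals $d(df\,w)$, up to the signs of its components. All exponents below lie in $(1,\infty)$.

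*A regularity estimate.* For quaternion-valued $z$, put $\mathcal A_\pm z=d{*dz}\pm d(\nu\,dz)$. Split $\nu=\nu_0+\nu_1$, with $\nu_0$ smooth and $\|d\nu_1\|_2$ small. Then
$$d{*dz}\pm d(\nu_1dz)=\mathcal A_\pm z\pm d(d\nu_0\,z).$$
By lemma A.2(ii), the operator on the left is a small perturbation of the Laplacian from $W^{1,q}$ to $W^{-1,q}$. It is invertible modulo constants for any finite set of exponents chosen in advance. Therefore
$$\|dz\|_q\le C\|\mathcal A_\pm z\|_{W^{-1,q}}+C\|z\|_q,\tag{16}$$
uniformly for $\nu$ in a small $W^{1,2}$ neighborhood. Moreover, if $z\in W^{1,q}$ and $\mathcal A_\pm z\in W^{-1,r}$, then $z\in W^{1,r}$. Indeed, $z\in L^2$ gives $z\in W^{1,\min(2,r)}\subset L^r$, and a second application gives the claim.

For $w\in L^q$, the Hodge decomposition gives $df\,w=dz+\eta$, where $z$ has mean zero and $\|\eta\|_r\le C\|L_f^*w\|_{W^{-1,r}}$. By conformality,
$$\mathcal A_+z=-d({*\eta}+\nu\eta).\tag{17}$$
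Thus $L_f^*w\in W^{-1,r}$ implies $w\in L^r$.

*Proof of (iii).* Here $\eta=0$, so $dz$ and $w$ lie in every $L^r$. Then $d{*dz}=-d\nu\wedge dz\in L^{3/2}$, so $z\in W^{2,3/2}$. In isothermal coordinates, $w=(\partial_1f)^{-1}\partial_1z\in W^{1,3/2}$.

The equation $df\wedge dw=0$ now gives $\partial_2w=-\nu\,\partial_1w$. Hence $\mathcal A_-w=0$, and $w$ lies in every $W^{1,r}$. Since $w$ is imaginary, the same relation forces
$$\partial_1w=\alpha\,\partial_1f+\alpha'\partial_2f,\qquad\partial_2w=\alpha'\partial_1f-\alpha\,\partial_2f$$
for real functions $\alpha,\alpha'$. Inserting the Christoffel symbols of a conformal metric, we find for $i=1,2$ that
$$\partial_2\langle\partial_1w,\partial_if\rangle-\partial_1\langle\partial_2w,\partial_if\rangle=\langle\partial_1w,\partial_2\partial_if\rangle-\langle\partial_2w,\partial_1\partial_if\rangle=0.$$
So the symmetric trace-free tensor $\langle dw,df\rangle$ is the real part of a holomorphic quadratic differential. On the sphere it vanishes, and $dw=0$.

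*Proof of (i).* Let $q=p'$. By duality it suffices to prove $\|w\|_q\le C\|L_f^*w\|_{W^{-1,q}}$ for $w$ of mean zero, locally uniformly in $\mathbf x(f)$. If this fails, there are $f_j$ with $\mathbf x(f_j)\to\mathbf x(f)$ and $w_j$ of mean zero with $\|w_j\|_q=1$ and $L_{f_j}^*w_j\to0$.

By (8), after rotating the $f_j$ and passing to a subsequence, $\nu_j\to\nu$ in $W^{1,2}$ and $df_j\to df$ boundedly almost everywhere. We have $\eta_j\to0$ in $L^q$, while $\|dz_j\|_q$ is bounded above and away from zero. By (16) and (17), $\|z_j\|_q$ is bounded away from zero as well.

Weak limits therefore satisfy $df\,w=dz$ with $z\neq0$ of mean zero. Thus $w$ is nonzero, has mean zero, and satisfies the hypothesis of (iii). This is a contradiction.

*Proof of (ii).* Suppose that a continuous functional on $W^{1,2}$ vanishes on the kernel of $L_f$ in $W^{1,4}$. By (i), it equals $L_f^*w$ for some $w\in L^{4/3}$. It belongs to $W^{-1,2}$, so $w\in L^2$. Hence it vanishes on the kernel of $L_f$ in $W^{1,2}$, and the Hahn–Banach theorem gives the claim. ∎
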